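# Exact Bernoulli Scan Statistics on Sliding Windows: #P-Hardness and ETH-Tight Bounds for Non-Identical Trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Ishihata and Maehara proved that the exact p-value of a Bernoulli scan statistic is #P-hard to compute when the scanned family is given by a zero-suppressed binary decision diagram (ZDD). Their proof stores an arbitrary graph in that family. We show that hardness already holds for the classical one-dimensional scan statistic, which scans the windows of length $m$ in $n$ independent trials. With the window length and the threshold $k$ part of the input, the problem is #P-hard under Turing reductions even if the success probabilities take only two values. These may be any two fixed distinct rationals in $[0,1]$ other than the pair $\{0,1\}$. We also give an exact algorithm for arbitrary rational probabilities that runs in time $2^{O(\sqrt n)}$, up to a polynomial in the input length. Under the Exponential Time Hypothesis (ETH), the order $\sqrt n$ is optimal for arbitrary rational probabilities, and so are the orders of the exponents in the classical bounds $2^{O(m)}$ and $n^{O(k)}$.

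## 1 Introduction

### Background and Motivation

A scan test looks for a region with unusually many events. Let $V$ be a finite set, let $\mathcal F\subseteq 2^V$ be a family of regions, and let $X_i$ ($i\in V$) be independent Bernoulli variables with success probabilities $p_i$. The scan statistic is
$$K=\max_{S\in\mathcal F}\sum_{i\in S}X_i,$$
and an observed value $k$ has p-value $P(K\ge k)$.

[Ishihata and Maehara, 2019, Theorem 2] proved that this p-value is #P-hard when $\mathcal F$ is given by a ZDD, even for $k=2$. They take $\mathcal F$ to be the edge set of a graph, so that $P(K\le1)$ counts independent sets. By [Vadhan, 2001], the graph can even be planar and bipartite. However, these arguments place the difficulty in the shape of $\mathcal F$, and they do not apply to the most common scan test, which slides a window of fixed length along a sequence.

The sliding-window statistic has a long history [Glaz *et al.*, 2001]. Its distribution function is also the reliability of a consecutive $k$-within-$m$-out-of-$n$:F system. [Naus, 1974] treated identical trials, conditioned on their total, by a sum of determinants that count non-intersecting paths. [Fu, 2001] used a Markov chain embedding, whose state space can be exponential in the window length. [Eryilmaz, 2012] gave exact expressions for non-identical trials when a window covers at least half of the sequence. [Kuriki *et al.*, 2015] used recursions on chordal graphs, which are efficient when the cliques are small. To our knowledge, no hardness result was known for sliding windows. The nearest one in spirit is that of [Liu and Meng, 2026], who proved #P-completeness for a different one-dimensional problem, counting perfect matchings in unit interval graphs.

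### Problem Formulation and Our Contribution

**Problem 1** (Sliding-Window Bernoulli Scan Statistics)**.** The input is a list of rationals $p_1,\dots,p_n\in[0,1]$ and positive integers $m\le n$ and $k$. The output is the exact value of $P(K\ge k)$, where
$$K=\max_{0\le i\le n-m}(X_{i+1}+\dots+X_{i+m}).$$

The windows have a ZDD of size $O(nm)$, so Problem 1 is a special case of the problem of Ishihata and Maehara. Hardness always refers to polynomial-time Turing reductions, and $O^*$ hides a polynomial in the input length. Our results are as follows.

1. Problem 1 is #P-hard even if all $p_i$ lie in $\{p,q\}$, for any fixed distinct rationals $p,q\in[0,1]$ with $\{p,q\}\ne\{0,1\}$ (Theorem 2). For example, one may take $p=0.5$ and $q=0.501$. Unless the polynomial hierarchy collapses, this identifies all the hard sets of probabilities.
2. The problem of Ishihata and Maehara is #P-hard even if every $p_i$ is $1/2$ and $\mathcal F$ is a family of intervals (Corollary 9).
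3. Problem 1 can be solved in time $O^*(2^{O(\sqrt n)})$ (Theorem 10).
4. Under ETH, Problem 1 has no algorithm with running time $O^*(2^{o(\sqrt n)})$ or $O^*(2^{o(m)})$. It has none with running time $f(k)n^{o(k)}$, even for two fixed distinct probabilities below $1$ (Theorem 12).

Our theorem restricts the family, whereas the earlier one restricts the threshold. For sliding windows, every fixed $k$ is tractable. Indeed, a Markov chain that remembers the successes among the last $m-1$ trials takes time $O^*(\min\{2^m,m^{k-1}\})$. The fourth result shows that, under ETH, both exponents have optimal order.

We consider only exact computation. The theorem of Ishihata and Maehara also asserts that there is no FPRAS unless NP $=$ RP, but their reduction establishes this for the complement $P(K<2)$. The event $K\ge2$ is a DNF formula with one term for each pair contained in a member of $\mathcal F$. Its probability therefore has an FPRAS by [Karp *et al.*, 1989].

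Several of our tools are classical. Folding the sequence into non-intersecting paths follows [Naus, 1974]. Interpolation, gadgets with negative weights, and computation modulo primes go back to [Valiant, 1979a; 1979b]. The matrices $U_j$ in Section 3.3 are variants of the box-adding operators of [Fomin, 1995], and Section 4 uses the usual slicing of a plane partition into levels.

## 2 Preliminaries — Ballot Arrays

We write $[L]=\{1,\dots,L\}$. For a nonnegative integer array $x$ and a weight array $\lambda$ of the same shape, put
$$|x|=\sum_{j,t}x_{j,t},\qquad x!=\prod_{j,t}x_{j,t}!,\qquad \lambda^x=\prod_{j,t}\lambda_{j,t}^{x_{j,t}},$$
with $0^0=1$. The prefix sums of row $j$ are $s_j(t)=x_{j,1}+\dots+x_{j,t}$.

Suppose that $n=Lm$ with $L\ge2$, and write a realization of the trials row by row into an $L\times m$ array. Every window consists of the last $m-t$ entries of some row $j<L$ and the first $t$ entries of row $j+1$. Hence $K\le c$ holds if and only if
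$$s_j(t)+\bigl(c-s_j(m)\bigr)\ge s_{j+1}(t)\qquad(j\in[L-1],\ 0\le t\le m).\tag{1}$$
In that case every row sum is at most $c$, since rows are windows.

An $L\times m$ array of nonnegative integers is a *ballot array* with parameter $c$ if all row sums equal $c$ and $s_1(t)\ge\dots\ge s_L(t)$ for all $t$. We use two homogeneous polynomials of degree $cL$:
$$Y(\lambda)=\sum_{x\text{ binary ballot}}\lambda^x,\qquad \Psi(\lambda)=\sum_{x\text{ ballot}}\frac{\lambda^x}{x!}.$$
When these are to be evaluated, $L\ge2$ and $m,c\ge1$ are given in unary, and the weights in binary.

Ballot arrays describe tokens moving along a path with *sites* $0,\dots,L$, where *edge* $j$ leads from site $j-1$ to site $j$. Initially there are $c$ tokens, all at site $0$. In *step* $t$, exactly $x_{j,t}$ tokens cross edge $j$. A token may cross several edges in one step. The occupancies after step $t$ are
$$g_0(t)=c-s_1(t),\qquad g_j(t)=s_j(t)-s_{j+1}(t)\quad(0<j<L),\qquad g_L(t)=s_L(t).$$
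Thus $x$ is a ballot array exactly when all occupancies are nonnegative and all tokens end at site $L$. In a binary array, an edge carries at most one token per step.

A *zero test* is a pair $(j,t)\in\{0,\dots,L\}\times[m]$, and an array passes it if $g_j(t)=0$. For a set $Z$ of zero tests, $Y_Z$ and $\Psi_Z$ denote the sums above restricted to arrays that pass every test in $Z$.

## 3 #P-Hardness of the Problem

The following is our main theorem.

**Theorem 2.** Fix distinct rationals $p,q\in[0,1]$ with $\{p,q\}\ne\{0,1\}$. Then Problem 1 is #P-hard even if $p_i\in\{p,q\}$ for all $i$. More precisely, counting the independent sets of a given size $c$ in a graph reduces to this problem in polynomial time. If $p,q<1$, every query of the reduction has $k=c+1$.

We first express the number of independent sets as a value of $Y_Z$ (Section 3.1). We then reduce this value to values of $\Psi$ (Section 3.2). Finally, we evaluate $\Psi$ using only the probabilities $p$ and $q$ (Section 3.3).

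### 3.1 Encoding Independent Sets

**Lemma 3.** Given a graph $G$ on $[N]$, $N\ge2$, and $c\in[N]$, one can construct in polynomial time $L,m=O(N)$, weights $\lambda\in\{-1,0,1\}^{L\times m}$, and zero tests $Z$ such that $Y_Z(\lambda)$, with parameter $c$, is the number of independent sets of size $c$ in $G$.

*Proof.* We specify the weights and tests step by step. Unspecified weights are $0$, so those edges carry no token in any contributing array. In particular, operations on disjoint intervals of sites act independently.

*Moves.* Let $u<v$, and suppose that the sites strictly between them are empty. A *move* from $u$ to $v$ is one step with weight $1$ on edges $u+1,\dots,v$, followed by zero tests at sites $u,\dots,v-1$. All these edges must carry the same number of tokens, namely the occupancy of $u$. If that occupancy is $0$ or $1$, it is transferred to $v$ with weight $1$. If it is larger, the configuration is eliminated.

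An *optional move* omits the test at $u$. It transfers either nothing or one available token, each with weight $1$.

*Gates.* Take four consecutive sites with occupancies $(\xi,\eta,0,0)$, where $\xi,\eta\in\{0,1\}$. For $\theta\in\{0,1\}$, a *gate* lasts three steps. The three edges between these sites, from left to right, receive the weight sequences
$$\alpha=(0,1,0),\qquad\beta=(1,-1,1),\qquad\gamma=(\theta-1,\,-1,\,1-\theta).$$
After the third step we test the first two sites, so the result has the form $(0,0,\xi',\eta')$. The three edges are therefore used $\xi$, $\xi+\eta$ and $\eta'$ times.

Put $A_t=\sum_{t'\le t}\alpha_{t'}$ and $C_t=\sum_{t'\ge t}\gamma_{t'}$. Then $A=(0,1,1)$ and $C=(-1,-\theta,1-\theta)$. Summing over the steps in which the middle edge is used gives the following total weights.

| $\xi\eta\to\xi'\eta'$ | total weight |
|---|---|
| $00\to00$ | $1$ |
| $01\to10$ | $\sum_t\beta_t=1$ |
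| $01\to01$ | $\sum_t\beta_tC_t=-1+\theta+(1-\theta)=0$ |
| $10\to10$ | $\sum_t\beta_tA_t=0$ |
| $10\to01$ | $\sum_t\beta_tA_tC_t=\theta+(1-\theta)=1$ |
| $11\to11$ | $\sum_{t<t'}\beta_t\beta_{t'}C_tA_{t'}=1-1+\theta=\theta$ |

In the last line, the middle edge is used in steps $t<t'$. Nonnegativity then says precisely that the first edge is used no later than $t'$ and the third edge no earlier than $t$.

The only other transitions are $11\to20$ and $11\to02$. These are eliminated when both outputs are subsequently moved. Hence a gate followed by such moves exchanges two bits, and multiplies the weight by $\theta$ if both bits are $1$.

*Loading.* We maintain $N$ sites called *registers*, numbered from left to right. Initially they are $4,8,\dots,4N$. For $i=N,\dots,1$, make an optional move from $0$ to $4i$, and after the last one test site $0$. Each $c$-subset of the registers is then occupied in exactly one way, with weight $1$, and all other sites are empty.

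*Layers.* Suppose that the registers are at $o+4,\dots,o+4N$, and that some disjoint pairs of consecutive registers are chosen. The following ten steps apply a gate to each chosen pair. We describe them for a pair at $u,u+4$.

- In step 1, move the left register from $u$ to $u+3$.
- In steps 2–4, apply the gate on $u+3,\dots,u+6$. Its outputs, at $u+5$ and $u+6$, become the two registers.
- In steps 5–10, make moves of length one. Unpaired registers move in all six steps, right outputs move in steps 5–8, and left outputs move in step 10.

We check that these moves do not interfere. After step 4, the register following an unpaired register is at distance $4$ if it is unpaired, and at distance $9$ otherwise. The register following a right output is at distance $2$ if it is unpaired, and at distance $7$ otherwise. A left output moves only when its partner is at distance $5$. Thus, whenever a register moves, the next register is at distance at least $2$.

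Every register moves at least once in steps 5–10. At the end, the registers are at $o+6+4i$ for $i\in[N]$, so another layer can follow.

*Schedule.* Initially vertex $a$ is assigned to register $a$, and a gate exchanges the vertices assigned to its registers. For $\tau=3,\dots,2N-1$, one layer exchanges all pairs of vertices $a<b$ with $a+b=\tau$. It uses $\theta=0$ if $ab$ is an edge of $G$, and $\theta=1$ otherwise.

These pairs are disjoint, and they occupy consecutive registers. To see the latter, assume inductively that exactly the pairs with sum below $\tau$ are in reversed order. The vertices preceding $a$ are then $a+1,\dots,b-1$, and those preceding $b$ are $a,\dots,b-1$.

*Unloading.* Let $L$ be the site just after the last register. For $i=N,\dots,1$, move register $i$ to $L$.

A $c$-subset of the vertices contributes the product of $\theta$ over all its pairs. This is $1$ for an independent set and $0$ otherwise. Finally, $L=6(2N-3)+4N+1$ and $m=10(2N-3)+2N$. $\square$

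### 3.2 Removing the Zero Tests and the Edge Capacities

**Lemma 4.** For rational $\lambda$, the value $Y_Z(\lambda)$ can be computed in polynomial time from values of $Y$ at rational weights, with the same $L,m,c$. The same holds for $\Psi_Z$ and $\Psi$.

*Proof.* The function $\Phi(x)=\sum_{(j,t)\in Z}g_j(t)$ is affine. Write it as $\phi_0+\sum_{j,t}\phi_{j,t}x_{j,t}$, with integer coefficients satisfying $0\le\phi_0\le cm$ and $|\phi_{j,t}|\le m$. On ballot arrays we have $0\le\Phi\le cm$, and $\Phi=0$ exactly when all tests are passed. For $z\neq0$,
$$z^{\phi_0}\,Y\bigl((\lambda_{j,t}z^{\phi_{j,t}})_{j,t}\bigr)=\sum_{x\text{ binary ballot}}\lambda^xz^{\Phi(x)}.$$
The right-hand side is a polynomial with constant term $Y_Z(\lambda)$. We recover it from $z=1,\dots,cm+1$. The proof for $\Psi$ is identical. $\square$

**Lemma 5.** For $\lambda\in\{-1,0,1\}^{L\times m}$, the value $Y_Z(\lambda)$ can be computed in polynomial time from values of $\Psi$ at integer weights, with the same $c$.

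*Proof.* Let $r=cLm+2$. Subdivide each edge of the path into $r$ edges. In step $t$, the first piece of edge $j$ has weight $\lambda_{j,t}$ and the other pieces have weight $1$. Call these weights $\lambda'$. Let $Z'$ consist of the tests of $Z$ at the original sites, together with tests at every new site after every step.

The new tests say exactly that all pieces of an edge carry equally many tokens in each step. Therefore
$$\Psi_{Z'}(\lambda')=\sum_x\frac{\lambda^x}{(x!)^r},$$
where $x$ ranges over the $L\times m$ ballot arrays that pass $Z$.

The binary arrays contribute the integer $Y_Z(\lambda)$. There are at most $(c+1)^{Lm}\le2^{cLm}$ other arrays, and each contributes at most $2^{-r}$ in absolute value. Hence rounding $\Psi_{Z'}(\lambda')$ gives $Y_Z(\lambda)$. Lemma 4 removes the tests, and the homogeneity of $\Psi$ lets us clear denominators. $\square$

### 3.3 Using Only Two Probabilities

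For $\pi<1$, let $\omega_\pi=\pi/(1-\pi)$ be its odds. Up to exchanging $p$ and $q$, Theorem 2 has two cases. In each we define an integer $d$ and a rational $\kappa\ne0$.

- **Case 1:** $p,q<1$. Put $d=1$ and $\kappa=\omega_q-\omega_p$.
- **Case 2:** $0<p<q=1$. Put $d=2$ and $\kappa=\omega_p^2$.

To evaluate $\Psi$ with $L$ rows, we use instances with $R=dL$ rows, divided into $L$ *groups* of $d$ consecutive rows.

A *block* $B$ is an array with $R$ rows and entries in $\{p,q\}$, in which every row has the same number $F(B)$ of entries equal to $1$. These cells are *forced*, and the others are *free*. In Case 1 we always have $F(B)=0$. An *outcome* is a binary filling of $B$ with ones in all forced cells. Its weight is the product of the odds of the free cells filled with one.

Let $\Sigma$ be the set of weakly decreasing vectors in $\mathbb Z^R$. An outcome is *admissible from* $\sigma\in\Sigma$ if $\sigma+(s_1(t),\dots,s_R(t))\in\Sigma$ for every $t$. For $\sigma,\sigma'\in\Sigma$, let $M_B[\sigma,\sigma']$ be the total weight of the outcomes admissible from $\sigma$ that have $\sigma'_i-\sigma_i$ free ones in each row $i$. The set $\Sigma$ is invariant under adding multiples of the all-one vector $\mathbf 1$. Hence placing blocks side by side multiplies their matrices:
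$$M_{BB'}=M_BM_{B'}.$$

All our matrices vanish unless $\sigma\le\sigma'$ coordinatewise, so their products involve only finite sums. The *degree* of the entry $[\sigma,\sigma']$ is $\sum_i(\sigma'_i-\sigma_i)$. Let $\mathcal I_e$ be the set of such matrices whose nonzero entries all have degree at least $e$. Then $\mathcal I_e\mathcal I_{e'}\subseteq\mathcal I_{e+e'}$.

For $b\in\{0,\dots,c\}^R$, define $\sigma^b\in\Sigma$ by $\sigma^b_i=\sum_{i'=i}^{R-1}(c-b_{i'})$, and put
$$\Lambda(M)=\sum_{b\in\{0,\dots,c\}^R}M[\sigma^b,\sigma^b+b].$$
Read a block $B$ row by row as an instance of Problem 1, with window length equal to the width of $B$. Then
$$P\bigl(K\le c+F(B)\bigr)=\Lambda(M_B)\prod_{i\text{ free}}(1-p_i).\tag{2}$$
Indeed, suppose that row $i$ of an outcome has $b_i$ free ones. The event on the left requires $b_i\le c$. Condition (1), with $c+F(B)$ in place of $c$, is then exactly admissibility from $\sigma^b$.

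Directly from the definition of $\Lambda$, we also have
$$\Lambda(M)=M[\mathbf 0,c\mathbf 1]\quad(M\in\mathcal I_{cR}),\qquad\Lambda(M)=0\quad(M\in\mathcal I_{cR+1}).\tag{3}$$

For $j\in[L]$, define a zero-one matrix $U_j$ indexed by $\Sigma$. Its entry $[\sigma,\sigma']$ is $1$ if $\sigma$ is constant on group $j$ and $\sigma'$ is obtained by adding $1$ to each coordinate of that group. Its nonzero entries have degree $d$.

**Lemma 6.** There are explicit blocks $B_0,\dots,B_L$ of width at most three such that $M_{B_0}\in I+\mathcal I_1$ and
$$M_{B_j}\in M_{B_0}+\kappa U_j+\mathcal I_{d+1}\qquad(j\in[L]).$$

*Proof.* In Case 1, let $B_0$ be one column of $p$'s, and obtain $B_j$ by changing row $j$ to $q$. Both matrices have degree-zero part $I$. Their degree-one parts are $\omega_p\sum_iU_i$ and $\omega_p\sum_iU_i+\kappa U_j$.

In Case 2, let $B_0$ be two columns of $p$'s. Its degree-zero part is $I$. Put $i=2j-1$. Let rows $1,\dots,i$ of $B_j$ be $(1,p,p)$, and let the remaining rows be $(p,p,1)$.

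In either block, let $y,z\in\{0,1\}^R$ record the first and second free cells of the rows. For $B_0$, admissibility from $\sigma$ means that $\sigma+y$ and $\sigma+y+z$ are weakly decreasing. For $B_j$, the conditions on adjacent rows are the same except for rows $i$ and $i+1$. With $g=\sigma_i-\sigma_{i+1}\ge0$, the three columns impose on these two rows the conditions
$$g+1\ge y_{i+1},\qquad g+1+y_i\ge y_{i+1}+z_{i+1},\qquad g+y_i+z_i\ge y_{i+1}+z_{i+1}.$$
The first always holds, and the second follows from the third. Thus $B_j$ differs from $B_0$ only by dropping the condition $g+y_i\ge y_{i+1}$.

A newly admissible outcome has $g=0$, $y_i=0$ and $y_{i+1}=1$, and hence $z_i=1$. Its degree is at least two. If its degree is exactly two, all other free cells are zero and its weight is $\omega_p^2$. This outcome satisfies the remaining conditions exactly when raising group $j$ by one keeps $\sigma$ in $\Sigma$. So the difference of the two matrices lies in $\kappa U_j+\mathcal I_3$. $\square$

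**Lemma 7.** For integer weights $\lambda$, the value $\Psi(\lambda)$ can be computed in polynomial time with an oracle for Problem 1 restricted to $p_i\in\{p,q\}$. In Case 1, all queries have $k=c+1$.

*Proof.* Call a prime $\ell$ *good* if $\ell>cR$ and $\ell$ divides neither the numerator of $\kappa$ nor the denominators of the odds in use. Fix a good prime and work over $\mathbb F_\ell$.

By the binomial theorem, $M_{B_0}^\ell=I+(M_{B_0}-I)^\ell\in I+\mathcal I_\ell$. Let $D_j$ be the block $B_j$ followed by $\ell-1$ copies of $B_0$. Since $\ell\ge d+1$, Lemma 6 gives
$$M_{D_j}=I+\Delta_j,\qquad\Delta_j\in\kappa U_j+\mathcal I_{d+1}.\tag{4}$$

Choose $\mu_{j,t}\in[\ell]$ congruent to $\lambda_{j,t}$. For a positive integer $\rho$, form a block $W_\rho$ as follows: for $t=1,\dots,m$, and within each $t$ for $j=1,\dots,L$, append $\rho\mu_{j,t}$ copies of $D_j$. Taking matrix products in this order, we obtain
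$$\Lambda(M_{W_\rho})=\sum_{x\in\mathbb Z_{\ge0}^{L\times m}}\ \prod_{j,t}\binom{\rho\mu_{j,t}}{x_{j,t}}\cdot\Lambda\Bigl(\prod_t\prod_j\Delta_j^{x_{j,t}}\Bigr).\tag{5}$$

The matrix product in (5) lies in $\mathcal I_{d|x|}$. By (3), the terms with $|x|>cL$ vanish. In the other terms $x_{j,t}<\ell$, so $x!$ is invertible. Thus (5) is a polynomial in $\rho$ over $\mathbb F_\ell$ of degree at most $cL$. By (3) and (4), its coefficient of $\rho^{cL}$ is
$$\kappa^{cL}\sum_{|x|=cL}\frac{\mu^x}{x!}\Bigl(\prod_t\prod_jU_j^{x_{j,t}}\Bigr)[\mathbf 0,c\mathbf 1].\tag{6}$$

Starting from $\mathbf 0$, the matrices $U_j$ keep the vector constant on every group. The factor $U_j^{x_{j,t}}$ raises group $j$ from $s_j(t-1)$ to $s_j(t)$. If $j>1$, group $j-1$ is at $s_{j-1}(t)$ at that moment, so the raising is possible exactly when $s_j(t)\le s_{j-1}(t)$. The matrix entry in (6) is therefore $1$ for ballot arrays and $0$ otherwise. Hence (6) equals $\kappa^{cL}\Psi(\lambda)$ in $\mathbb F_\ell$.

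By (2), one query with $k=c+F(W_\rho)+1$ gives the rational number $\Lambda(M_{W_\rho})$. It is an integer polynomial in the odds, so we can reduce it modulo $\ell$. The points $\rho=1,\dots,cL+1$ are distinct in $\mathbb F_\ell$. Interpolation therefore yields $\Psi(\lambda)$ modulo $\ell$. The blocks used have width $O(cL^2m\ell^2)$.

By the multinomial theorem, $(cL)!\,\Psi(\lambda)$ is an integer of absolute value at most $(\sum_{j,t}|\lambda_{j,t}|)^{cL}$. Its residues modulo polynomially many good primes determine it. Only a constant number of primes above $cR$ are not good, so the primes needed have polynomial magnitude by Chebyshev's bounds. Chinese remaindering completes the computation. $\square$

### 3.4 Proof of the Theorem and Consequences

*Proof of Theorem 2.* Graphs with fewer than two vertices and sizes $c\notin[N]$ are trivial. Otherwise, compose Lemmas 3, 5 and 7. Each runs in polynomial time and preserves $c$. Summing over $c$ counts all independent sets, which is #P-hard [Valiant, 1979b; Vadhan, 2001]. $\square$

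The hypothesis on the probabilities is the weakest possible in the following sense.

**Corollary 8.** Assume that the polynomial hierarchy does not collapse. Let $\Pi$ be a fixed nonempty set of rationals in $[0,1]$. Then Problem 1 restricted to $p_i\in\Pi$ is #P-hard if and only if $|\Pi|\ge2$ and $\Pi\ne\{0,1\}$.

*Proof.* Theorem 2 gives one direction. If $\Pi=\{0,1\}$, the sequence is deterministic and the problem is solvable in polynomial time. If $|\Pi|=1$, there are at most $n^2$ instances with $n$ trials and $k\le m$, and all other instances have answer $0$. A table of the answers is then polynomial-size advice. In either case, #P-hardness implies NP $\subseteq$ P/poly, which collapses the hierarchy [Karp and Lipton, 1980]. $\square$

**Corollary 9.** Computing $P(K\ge k)$ for a family $\mathcal F$ given by a ZDD is #P-hard even if all $p_i=1/2$ and every member of $\mathcal F$ is an interval in the variable order.

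*Proof.* Apply Theorem 2 with $\{p,q\}=\{0,1/2\}$, and delete the trials of probability zero. The windows become at most $n$ intervals, whose ZDD can be built in polynomial time. $\square$

## 4 Exact Algorithm

The instances of Lemma 3 have $O(N^2)$ cells. This suggests that the right exponent for Problem 1 is $\sqrt n$, and we now attain it.

**Theorem 10.** Problem 1 can be solved deterministically in time $O^*(2^{O(\sqrt n)})$, uniformly in $m$ and $k$.

The algorithm represents a realization by a height function and processes its level lines from low to high.

### 4.1 Level Lines

Put $c=k-1$. We compute $P(K\le c)$, and may assume $1\le c<m$ because the other cases are immediate. Append trials of probability zero until the length is $Lm$, where $L=\max\{2,\lceil n/m\rceil\}$. This does not change $K$, and $Lm\le2n$. Write $p_{j,t}=p_{(j-1)m+t}$.

Let $S_i$ be the number of ones among the first $i$ trials of a realization. Define
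$$h_j(t)=S_{(j-1)m+t}-(j-1)c\qquad(j\in[L],\ 0\le t\le m).$$
Then $h_j(t)-h_{j+1}(t)$ is $c$ minus a window sum. Hence the realizations with $K\le c$ correspond bijectively to the integer arrays $h$ that are weakly decreasing in $j$ and satisfy
$$h_1(0)=0,\qquad h_j(t)-h_j(t-1)\in\{0,1\},\qquad h_j(m)=h_{j+1}(0)+c\quad(j<L).\tag{7}$$
All heights lie between $y_0=-Lc$ and $c$. The lower bound follows from $S_i\ge0$, and the upper bound from $h_j(t)\le h_1(m)\le c$.

For $y\in\mathbb Z$, define the *level line* $\nu_y:\{0,\dots,m\}\to\{0,\dots,L\}$ by
$$j\le\nu_y(t)\iff h_j(t)\ge y\qquad(j\in[L]).\tag{8}$$

**Lemma 11.** Relation (8) gives a bijection between the realizations with $K\le c$ and the sequences $(\nu_y)_{y\in\mathbb Z}$ satisfying the following conditions.

(a) $\nu_y\equiv L$ for $y\le y_0$, and $\nu_y\equiv0$ for $y>c$.

(b) $\nu_0(0)\ge1$ and $\nu_1(0)=0$.

(c) $\nu_y(t-1)\le\nu_y(t)\le\nu_{y-1}(t-1)$ for all $y$ and all $t\in[m]$.

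(d) $\min\{\nu_y(m),L-1\}=\max\{\nu_{y-c}(0)-1,\,0\}$ for all $y$.

The probability of the realization is $\prod_{y=y_0+1}^{2c}w(\nu_{y-1},\nu_y)$, where
$$w(\nu,\nu')=\prod_{t=1}^m\Bigl(\prod_{\nu'(t-1)<j\le\nu'(t)}p_{j,t}\prod_{\nu'(t)<j\le\nu(t-1)}(1-p_{j,t})\Bigr).$$

*Proof.* Condition (c) implies $\nu_y(t)\le\nu_{y-1}(t)$ for every $t$. For $t\ge1$, use $\nu_y(t)\le\nu_{y-1}(t-1)\le\nu_{y-1}(t)$. For $t=0$, use $\nu_y(0)\le\nu_y(1)\le\nu_{y-1}(0)$. Thus, under (a) and (c), the formula $h_j(t)=\max\{y:\nu_y(t)\ge j\}$ defines the unique array satisfying (8). It is weakly decreasing in $j$.

Under (8), condition (a) expresses the bounds on the heights, and (b) says $h_1(0)=0$. Condition (c) says $h_j(t-1)\le h_j(t)\le h_j(t-1)+1$. Condition (d) says that, for each $j\in[L-1]$, the inequality $h_j(m)\ge y$ is equivalent to $h_{j+1}(0)\ge y-c$. So (b)–(d) are equivalent to (7), which proves the bijection.

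In $w(\nu_{y-1},\nu_y)$, the first inner product ranges over the cells where the height rises from $y-1$ to $y$. The second ranges over the cells where it stays at $y-1$. Each cell $(j,t)$ therefore contributes its probability exactly once, at $y=h_j(t-1)+1$. This level lies between $y_0+1$ and $c+1\le2c$. $\square$

### 4.2 p-Value by Dynamic Programming

Only condition (d) can involve non-adjacent levels, and it needs only the left endpoint of the earlier line. We therefore take the *state* after level $y$ to be
$$(\nu;\ e_1,\dots,e_c)=\bigl(\nu_y;\ \nu_{y-c+1}(0),\dots,\nu_y(0)\bigr).$$

**Algorithm 1** Compute $P(K\ge k)$ by level lines

1. Set $T_{y_0}[\nu\equiv L;\ L,\dots,L]=1$. All other table entries are initially zero and are not stored.
2. For $y=y_0+1,\dots,2c$, for each stored state $(\nu;e_1,\dots,e_c)$ of $T_{y-1}$, and for each weakly increasing $\nu':\{0,\dots,m\}\to\{0,\dots,L\}$:
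   - Check the conditions (a)–(d) for level $y$, using $\nu_y=\nu'$, $\nu_{y-1}=\nu$ and $\nu_{y-c}(0)=e_1$.
   - If they hold, add $w(\nu,\nu')\,T_{y-1}[\nu;e_1,\dots,e_c]$ to $T_y[\nu';e_2,\dots,e_c,\nu'(0)]$.
3. Return one minus the sum of the entries of $T_{2c}$.

*Proof of Theorem 10.* Given (a), conditions (c) and (d) hold automatically for $y\le y_0$ and for $y>2c$. The algorithm checks all remaining conditions. By Lemma 11, the entries of $T_{2c}$ sum to $P(K\le c)$.

The number of weakly increasing level lines is $J=\binom{L+m+1}{L}$. The stored sequence $e_1,\dots,e_c$ is weakly decreasing, so it has at most $\binom{L+c}{L}\le J$ possible values. Thus each of the $O(n)$ levels requires at most $J^3$ transitions. Vandermonde's identity gives
$$\binom{a+b}{a}=\sum_i\binom ai\binom bi\le\sum_i\Bigl(\frac{(ab)^{i/2}}{i!}\Bigr)^2\le \exp\bigl(2\sqrt{ab}\bigr).$$
Since $L(m+1)\le4n$, we obtain $J\le\exp(4\sqrt n)$.

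It remains to bound the size of the numbers. A cell $(j,t)$ contributes at level $y$ only if $\nu_y(t-1)<j\le\nu_{y-1}(t-1)$, so it contributes at most once along any sequence of transitions. All entries therefore have the product of the input denominators as a common denominator. Each entry is a sum of at most $J^{O(n)}$ terms in $[0,1]$, and hence has polynomial bit length. $\square$

### 4.3 Optimality

We use two known consequences of ETH for deciding whether an $N$-vertex graph has an independent set of size $c$. There is no algorithm with running time $2^{o(N)}$ [Impagliazzo *et al.*, 2001]. There is also none with running time $f(c)N^{o(c)}$ for any computable $f$ [Chen *et al.*, 2006].

**Theorem 12.** Assume ETH.

1. Problem 1, with arbitrary rational probabilities, cannot be solved in time $O^*(2^{o(\sqrt n)})$ or in time $O^*(2^{o(m)})$.
2. For any fixed distinct rationals $p,q\in[0,1)$, Problem 1 restricted to $p_i\in\{p,q\}$ cannot be solved in time $f(k)n^{o(k)}$ for any computable $f$.

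*Proof.* Part 2 follows from Theorem 2, whose queries have $k=c+1$ and $n=N^{O(1)}$, with an exponent independent of $c$.

For part 1, Lemmas 3 and 4 reduce the counting of independent sets of size $c$ to polynomially many values $Y(\lambda)$. These have $L,m=O(N)$ and rational weights of polynomial bit length.

Suppose first that $\lambda\ge0$. For $z>0$, set $p_{j,t}=z\lambda_{j,t}/(1+z\lambda_{j,t})$. Then
$$P(K\le c)\prod_{j,t}(1+z\lambda_{j,t})=\sum_{x\text{ binary}:\ K(x)\le c}\lambda^xz^{|x|}.$$
By (1), this polynomial in $z$ has degree at most $cL$, and its coefficient of $z^{cL}$ is $Y(\lambda)$. So $cL+1$ queries determine $Y(\lambda)$.

For general $\lambda$, add a variable $y$ to every weight. The resulting value of $Y$ is a polynomial in $y$ of degree at most $cL$. We evaluate it at $cL+1$ consecutive integers $y\ge\max_{j,t}|\lambda_{j,t}|$ and interpolate to $y=0$.

Every query has $n=Lm=O(N^2)$, window length $O(N)$, and polynomial bit length. Either of the stated running times would therefore count independent sets of size $c$ in time $2^{o(N)}$. $\square$

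## 5 Conclusion

The hardness of exact Bernoulli scan statistics does not require a complicated family of regions. Sliding windows of one length suffice, with any two fixed distinct rational probabilities other than the pair $\{0,1\}$, when the window length and the threshold are part of the input. For arbitrary rational probabilities, dynamic programming on level lines takes time $O^*(2^{O(\sqrt n)})$, and the order of this exponent is optimal under ETH. Our reduction to two probabilities enlarges the instance polynomially, so we leave open whether the $\sqrt n$ lower bound also holds for a fixed pair.
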